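# Why Noise Search Is Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Explorative Modeling trains diffusion and flow models by corrupting each example $K$ times and updating on the corruption the model reconstructs best. What this objective learns was left open. I show that, as $K$ grows, it learns optimal transport. For every compactly supported data law, an optimal denoiser lies within an explicit distance of the gradient of a convex function. For data with a density on an $m$-dimensional manifold, I find the exact $K^{-2/m}$ scaling law and the unique limiting denoiser, and prove that the selected pairs approach optimal transport plans. For fixed $K$ and log-concave data with widely spread losses, I identify the global optimum up to a vanishing error. These results also show that noise search is inconsistent. On standard Gaussian data, every $K\ge2$ leaves a sampling bias that persists with unlimited data, capacity and sampling steps as the dimension grows. At infinite $K$ in dimension $d$, the probability flow multiplies the variance by exactly $(1+2/d)^{1+d/2}$.

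## 1 Introduction

Explorative Modeling (XM) scores $K$ candidates against each example and trains on the best one. Gladstone, Ji and Du [10] propose $K$ as a third scaling axis beside parameters and data. Their strongest image results add the rule to diffusion and flow models, where each candidate is a reconstruction from a different corruption of the example. I call this *noise search*. They present it as a way to couple noise with data that avoids the bias of minibatch optimal transport.

Training on the best of several candidates is older [8, 14, 17], and its theory is classical when the candidates are drawn without seeing the target [11, 25]. Bennett [1] gives a coverage identity for the best-of-$K$ risk and relates it to the freedom of the deployed model. That relation needs training and deployment to share one candidate law. Noise search violates this, because every corruption contains the target. Both papers leave the case unresolved.

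Three questions therefore remain. What denoiser does noise search learn? What coupling does it select? Does the resulting sampler generate the data?

Let $p$ be the data density on an $m$-dimensional manifold and $\varphi$ the noise density. Let $f_D(y)$ be the density with which a denoiser $D$ returns corruptions of $y$ to $y$. The central result is

$$
\lim_{K\to\infty}K^{2/m}\inf_D R_K(D)=c_m\min_D\,\mathbb E\big[f_D(Y)^{-2/m}\big].
$$

The minimiser is unique, and it satisfies

$$
D(z)=\arg\max_y\ p(y)\,f_D(y)^{-1-2/m}\,\varphi(z-y)=\nabla u(z)
$$

for a convex function $u$. The paper proves the following.

1. For any compactly supported data law and any $K\ge2$, an optimal denoiser is within an explicit distance of a transport map. On $n$ data points of unit diameter, the mean squared distance is at most $2n/K$ in every dimension (Theorem 1).
2. The scaling law above holds, all near-optimal denoisers converge to $\nabla u$, and the selected pairs approach optimal transport plans (Theorem 2).
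3. For bounded data, the limit inverts one implicit step of the heat flow. At high noise it is the optimal transport map from the Gaussian to the density proportional to $p^{m/(m+2)}$ (Corollaries 2 and 3).
4. For log-concave data with widely spread losses, a single reweighting of the ordinary denoiser is nearly globally optimal (Theorem 3).
5. The deployed sampler generates the wrong law, both for every fixed $K\ge2$ in high dimension and for large $K$ in every dimension (Theorems 4 and 5).

## 2 Noise search

**Definition 1 (Noise search).** Let $Y\sim P$ in $\mathbb R^d$, with $\mathbb E|Y|^2<\infty$. Fix $\sigma>0$ and let $\varphi$ be the density of $N(0,\sigma^2I)$. A *denoiser* is a Markov kernel $\pi$ on $\mathbb R^d$. A deterministic denoiser is written $D$. Given $Y$, draw independently for $i=1,\dots,K$

$$
Z_i\sim N(Y,\sigma^2I),\qquad \widehat Y_i\sim\pi(Z_i,\cdot),\qquad L_i=|\widehat Y_i-Y|^2 .
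$$

The winner $I$ minimises $L_i$, with ties broken uniformly. Put $R_K(\pi)=\mathbb E L_I$ and $R_K^*=\inf_\pi R_K(\pi)$. Symbols without an index refer to the first candidate.

*Interpretation.* This covers flow matching. If $x_t=tY+(1-t)\varepsilon$, the velocity loss $|v-(Y-\varepsilon)|^2$ equals $(1-t)^{-2}|D-Y|^2$ with $D=x_t+(1-t)v$. The winner is the same, with $Z=x_t/t$ and $\sigma=(1-t)/t$. The candidates share their noise level and context, so an unrestricted model solves a separate problem for each.

Write $q_\pi(y,t)=\mathbb P(L\le t\mid Y=y)$. Integrating the tail of the minimum gives the coverage identity of [1],

$$
R_K(\pi)=\mathbb E\int_0^\infty\big(1-q_\pi(Y,t)\big)^K\,dt. \tag{1}
$$

**Lemma 1 (Tangent inequality).** Let $K\ge2$ and $R_1(\pi)<\infty$. Under $\pi$, put $M=\min_{i\ge2}L_i$ and $G_y(s)=\mathbb E[\min(M,s)\mid Y=y]$. If $L'$ is the loss of one candidate from another denoiser $\pi'$, then

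$$
R_K(\pi')-R_K(\pi)\ge K\,\mathbb E\big[G_Y(L')-G_Y(L)\big].
$$

When both losses are bounded, the right side is the derivative of $R_K((1-\theta)\pi+\theta\pi')$ at $\theta=0$.

*Proof.* We have $G_y(s)=\int_0^s(1-q_\pi(y,t))^{K-1}dt$. Hence

$$
\mathbb E G_Y(L')=\mathbb E\int_0^\infty(1-q_\pi)^{K-1}(1-q_{\pi'})\,dt .
$$

Insert the tangent line of the convex function $q\mapsto(1-q)^K$ into (1). The last claim holds because $q_\pi$ is affine in $\pi$. ∎

**Lemma 2 (Deterministic denoisers suffice).** The infimum of $R_K$ over deterministic denoisers is $R_K^*$.

*Proof.* Let $R_K(\pi)<\infty$. Choose maps $T_n$ of finite range with $T_n(x)\to x$ and $|T_n(x)|\le|x|$. After applying $T_n$ to the candidates, the least loss converges to $L_I$ and is at most $(\sqrt{L_I}+2|Y|)^2$. We may therefore assume that $\pi$ has a finite range $\{x_j\}$.

Divide space into cubes of side $1/n$. Split each cube into pieces of volume $\int_{\text{cube}}\pi(z,\{x_j\})\,dz$, and send the $j$th piece to $x_j$. For each $y$, the candidate probabilities converge to those of $\pi$. Dominated convergence gives convergence of the risk. ∎

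I say that $\pi_K\to D$ *in measure* if, for every $n$,

$$
\int_{|z|\le n}\int\min(|x-D(z)|,1)\,\pi_K(z,dx)\,dz\longrightarrow0 .
$$

I use one basic fact about transport. If $u$ is convex, any coupling concentrated on $\{(z,y):y\in\partial u(z)\}$ minimises expected squared distance among couplings with the same marginals [24, Theorem 5.10].

## 3 Arbitrary data

Suppose $P$ has compact support, with diameter $\Delta>0$ and convex hull $\mathcal C$. Let $N(r)$ be the least number of closed balls of radius $r$, centred in $\mathcal C$, that cover the support.

Projection onto $\mathcal C$ never increases a loss, so in this section denoisers take values in $\mathcal C$. Such kernels are weak-* sequentially compact. Along a convergent sequence the candidate law given each $y$ converges weakly, so the risk converges. An optimal denoiser therefore exists.

**Theorem 1 (Explorative Tweedie formula).** Let $K\ge2$ and let $\pi$ be optimal. There is a convex $u$, with $\nabla u\in\mathcal C$ almost everywhere, such that $\rho(z)=\exp\big((u(z)-|z|^2/2)/\sigma^2\big)$ is a probability density and, for every $r>0$,

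$$
\boxed{\ \iint|x-\nabla u(z)|^2\,\pi(z,dx)\,\rho(z)\,dz\le 2r^2+\frac{2\Delta^2N(r)}{K}.\ }
$$

*Proof.* With $M$ as in Lemma 1, define the continuous function

$$
\Psi(z,x)=\mathbb E\big[\varphi(z-Y)\,(M-|x-Y|^2)_+\big].
$$

Since $\min(M,s)=M-(M-s)_+$, Lemma 1 shows that $\pi$ maximises $\iint\Psi(z,x)\,\pi'(z,dx)\,dz$ over $\pi'$. Thus, for almost every $z$, the law $\pi(z,\cdot)$ is concentrated on the maximisers of $\Psi(z,\cdot)$ in $\mathcal C$. Put

$$
g=\int\max_{x\in\mathcal C}\Psi(z,x)\,dz=\mathbb E(M-L)_+ .
$$

Let $\pi'$ pick uniformly among the centres of a minimal $r$-cover. This gives

$$
g\ge\frac{\mathbb E(M-r^2)_+}{N(r)}. \tag{2}
$$

No denoiser recovers $Y$ almost surely, because the posterior given $Z$ is never a point mass. So $M$ is not almost surely zero, and $g>0$.

Set $\rho=\max_x\Psi(\cdot,x)/g$ and $u=\sigma^2\log\rho+|z|^2/2$. Fix an $x$ for which $\Psi(\cdot,x)$ is nonzero. Then $\sigma^2\log\Psi(z,x)+|z|^2/2$ is a rescaled log-Laplace transform. It is convex in $z$, and its gradient is the mean of $Y$ under the weight defining $\Psi$. Hence $u$ is convex. Wherever $u$ is differentiable, its gradient equals that weighted mean for every maximiser $x$. Jensen's inequality gives

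$$
\iint|x-\nabla u(z)|^2\,\pi(z,dx)\,\rho(z)\,dz\le\frac{\mathbb E[L(M-L)_+]}{g}.
$$

The event $L\le2r^2$ contributes at most $2r^2$. For the other event, average over which of the $K$ candidates plays the role of $L$. Only a strict winner contributes, and $L_I\le M$. Therefore

$$
\mathbb E\big[L(M-L)_+\mathbf 1_{L>2r^2}\big]\le\frac{\Delta^2}{K}\,\mathbb E\big[L_I\mathbf 1_{L_I>2r^2}\big]\le\frac{2\Delta^2}{K}\,\mathbb E(M-r^2)_+ .
$$

Apply (2). ∎

**Corollary 1.** As $K\to\infty$, every sequence of optimal denoisers has a subsequence converging in measure to the gradient of a convex function.

*Proof.* The potentials $u_K$ are uniformly Lipschitz, and normalisation of $\rho_K$ bounds $u_K(0)$. A subsequence converges locally uniformly, and its gradients converge almost everywhere. The densities $\rho_K$ are uniformly bounded below on each ball. Apply Theorem 1, letting $K\to\infty$ and then $r\to0$. ∎

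*Interpretation.* The identity $\nabla u=z+\sigma^2\nabla\log\rho$ has the form of Tweedie's formula [6]. The denoiser still encodes a score, up to the stated error, but it is the score of a different density. That density weights each corruption by how much it improves on its competitors. The bound needs no smoothness, so it covers finite training sets and fractals.

## 4 Large $K$

I now identify the limit.

**Definition 2 (Regular data).** Let $\mathcal M\subseteq\mathbb R^d$ be an affine subspace, or a compact $C^1$ submanifold without boundary, of dimension $m\ge1$. Write $\mathrm{vol}$ for its volume measure. The law $P$ is *regular* if it has a density $p$ with respect to $\mathrm{vol}$ and $\mathbb E|Y|^{2+\gamma}<\infty$ for some $\gamma>0$. Put

$$
\alpha=2/m,\qquad c_m=\Gamma(1+\alpha)\,\omega_m^{-\alpha},
$$

where $\omega_m$ is the volume of the unit ball in $\mathbb R^m$.

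The case $\mathcal M=\mathbb R^d$ is included. The density may vanish or be discontinuous. Throughout this section $P$ is regular.

**Definition 3 (Access density).** A *plan* is a measure $\Lambda(dz,dx)$ whose first marginal is at most Lebesgue measure. A denoiser has the plan $dz\,\pi(z,dx)$. Define the locally finite measure

$$
\nu_\Lambda(A)=\iint\mathbf 1_A(x)\,\varphi(z-x)\,\Lambda(dz,dx).
$$

The *access density* $f_\Lambda$ is the density of the part of $\nu_\Lambda$ that is absolutely continuous with respect to $\mathrm{vol}$. Put

$$
F(\Lambda)=\int f_\Lambda^{-\alpha}\,dP,\qquad F_*=\inf_\Lambda F(\Lambda).
$$

*Interpretation.* Suppose $m=d$ and $D$ is a diffeomorphism with inverse $T$. Then $f(y)=\varphi(T(y)-y)\,|\det\nabla T(y)|$. The determinant is the volume of corruptions decoded to each unit of output. The Gaussian factor is how readily noise reaches them.

**Proposition 1 (Upper bound).** For every plan $\Lambda$, we have $\limsup_K K^\alpha R_K^*\le c_mF(\Lambda)$. Also $F_*<\infty$.

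*Proof.* First, any denoiser $\pi$ with access density $f$ satisfies

$$
\liminf_{r\to0}\frac{q_\pi(y,r^2)}{\omega_mr^m}\ge f(y)\quad\text{for vol-almost every }y. \tag{3}
$$

To see this, restrict its plan to $|z|\le n$. There $\varphi(z-y)=(1+o(1))\varphi(z-x)$ uniformly for $|x-y|\le r$. Differentiation of measures gives (3) with the restricted access density on the right. These densities increase to $f$ as $n\to\infty$.

Translate so that $0\in\mathcal M$. Let $q_0$ be the probability density on $\mathcal M$ proportional to $(1+|x|)^{-m-\beta}$, where $\beta=m\gamma/2$. The denoiser that always samples $q_0$ has access density $q_0$. The moment assumption gives $\int q_0^{-\alpha}dP<\infty$, so $F_*<\infty$.

Fix $n\ge1$ and $0<\theta<1$. Keep the part of $\Lambda$ with $|x|\le n$, and complete it to a denoiser by sending the missing mass to $0$. Let $\pi$ use this denoiser with probability $1-\theta$ and sample $q_0$ otherwise. Its access density is

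$$
f=(1-\theta)f_\Lambda\mathbf 1_{|y|\le n}+\theta q_0 .
$$

Put $\ell=n+|y|$. With constants independent of $y\in\mathcal M$ and $r$,

$$
q_\pi(y,r^2)\ge c\,r^m\ell^{-m-\beta}\quad(r\le2\ell),\qquad 1-q_\pi(y,r^2)\le\min(\theta,Cr^{-\beta})\quad(r>2\ell).
$$

The second range contributes $O(\theta^K)$ to (1) for large $K$. In the first range, substitute $r^2=tK^{-\alpha}$. The integrand is then at most $\exp(-ct^{m/2}\ell^{-m-\beta})$. Its integral in $t$ is a constant times $\ell^{2+\gamma}$, which is $P$-integrable. The reverse Fatou lemma and (3) give

$$
\limsup_K K^\alpha R_K(\pi)\le\int\!\int_0^\infty e^{-\omega_mf(y)t^{m/2}}\,dt\,dP(y)=c_m\int f^{-\alpha}\,dP .
$$

Let $n\to\infty$, using the dominating function $(\theta q_0)^{-\alpha}$. The limit is at most $c_m(1-\theta)^{-\alpha}F(\Lambda)$. Let $\theta\to0$. ∎

**Proposition 2 (Lower bound).** Suppose the plans $\Lambda_K$ of denoisers $\pi_K$ converge vaguely to $\Lambda$ along a sequence $K\to\infty$. Then $\liminf K^\alpha R_K(\pi_K)\ge c_mF(\Lambda)$ along that sequence.

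*Proof.* Write $f=f_\Lambda$. Choose a compact $S\subseteq\mathcal M$ that carries none of the singular part of $\nu_\Lambda$, and on which $p$ and $f$ are finite and continuous. By Lusin's theorem, an increasing sequence of such sets has $P(S)\to1$. Fix $T<\infty$ and $\theta>0$. On $S\times[0,T]$ put

$$
\lambda(y,t)=\omega_mt^{m/2}(f(y)+\theta),\qquad q=q_{\pi_K}(y,tK^{-\alpha}).
$$

The tangent line at $\lambda/K$ gives, uniformly,

$$
(1-q)^K\ge(1+\lambda)e^{-\lambda}-e^{-\lambda}Kq-o(1)(1+Kq). \tag{4}
$$

By Fubini's theorem, $\int_S\int_0^Te^{-\lambda}Kq\,dt\,dP=\int k_K\,d\Lambda_K$, where

$$
k_K(z,x)=K\int_0^T\!\int_{S\cap B(x,\sqrt t\,K^{-1/m})}p(y)\,e^{-\lambda(y,t)}\varphi(z-y)\,d\mathrm{vol}(y)\,dt .
$$

As $r\to0$, we have $\mathrm{vol}(S\cap B(x,r))\le(1+o(1))\omega_mr^m$ uniformly in $x\in\mathbb R^d$. Indeed, projection onto a nearby tangent plane is injective on this set, has Jacobian $1+o(1)$, and maps it into a ball of radius $r$. Consequently, whenever $(z_K,x_K)\to(z,x)$,

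$$
\limsup_Kk_K(z_K,x_K)\le k(z,x):=\mathbf 1_S(x)\,p(x)\,\varphi(z-x)\int_0^T\omega_mt^{m/2}e^{-\lambda(x,t)}\,dt .
$$

The function $k$ is upper semicontinuous. The $k_K$ vanish for $x$ outside a fixed compact set and are bounded by $C\max_{y\in S}\varphi(z-y)$. Since the first marginals are Lebesgue measure, large $z$ contribute uniformly little. On the remaining compact set, $k_K$ is eventually below any continuous function strictly above $k$. Vague convergence therefore gives

$$
\limsup_K\int k_K\,d\Lambda_K\le\int k\,d\Lambda=\int_S\int_0^T\omega_mt^{m/2}f\,e^{-\lambda}\,dt\,dP\le\int_S\int_0^T\lambda e^{-\lambda}\,dt\,dP .
$$

This also bounds the integral of $Kq$, so the error term in (4) vanishes. By (1),

$$
\liminf_KK^\alpha R_K(\pi_K)\ge\int_S\int_0^Te^{-\lambda}\,dt\,dP .
$$

Let $T\uparrow\infty$, $P(S)\uparrow1$ and $\theta\downarrow0$. ∎

*Interpretation.* The denoisers in Proposition 2 may change with $K$, oscillate, leave the manifold or place their outputs on a fine lattice. None of this beats the access density.

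**Proposition 3 (The optimal plan).** The functional $F$ has a unique minimiser. It is the plan of a deterministic denoiser $\nabla u$, where $u$ is finite and convex. If $f$ is its access density, put $w=pf^{-1-\alpha}$, with $w=0$ where $p=0$. Then one may take

$$
\rho(z)=\operatorname*{ess\,sup}_{x\in\mathcal M}\,w(x)\varphi(z-x),\qquad u(z)=\sigma^2\log\rho(z)+|z|^2/2 .
$$

Moreover $\int\rho=F_*>0$, the measure $\nu_\Lambda$ has no singular part, and $x=\nabla u(z)$ attains the essential supremum for almost every $z$.

*Proof.* Plans are vaguely sequentially compact. Take a limit point $\Lambda$ of the plans of denoisers with $R_K(\pi_K)\le R_K^*+o(K^{-\alpha})$. Propositions 1 and 2 give $F(\Lambda)\le F_*$, so a minimiser exists.

Now let $\Lambda$ be any minimiser. Its access density is finite and positive $P$-almost everywhere, so $F_*>0$. Let $f'$ be the access density of another plan. Access density is linear in the plan, so

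$$
\int\frac{f^{-\alpha}-((1-\theta)f+\theta f')^{-\alpha}}{\theta}\,dP\le0 .
$$

For $\theta\le1/2$ the integrand is at least $-Cf^{-\alpha}$. Fatou's lemma as $\theta\to0$ yields

$$
\int wf'\,d\mathrm{vol}\le\int wf\,d\mathrm{vol}=F_* . \tag{5}
$$

Put $h_z(x)=\min(w(x),n)\mathbf 1_{|x|\le n}\,\varphi(z-x)$, with $n$ large. Apply (5) to the denoiser that, given $z$, samples the density on $\mathcal M$ proportional to $h_z^k$. This gives

$$
\int\frac{\int h_z^{k+1}\,d\mathrm{vol}}{\int h_z^k\,d\mathrm{vol}}\,dz\le F_* .
$$

The ratio tends to $\|h_z\|_\infty$ as $k\to\infty$. Fatou's lemma, followed by $n\to\infty$, gives $\int\rho\le F_*$.

The function $u$ is the essential supremum, over $x$ with $w(x)>0$, of

$$
l_x(z)=\sigma^2\log\big(w(x)\varphi(z-x)\big)+|z|^2/2 .
$$

Each $l_x$ is affine with slope $x$. So $u$ is convex and never $-\infty$. It is finite almost everywhere, hence finite and continuous everywhere. By first considering rational $z$, we find a set $E\subseteq\mathcal M$ of full volume such that $w(x)\varphi(z-x)\le\rho(z)$ for all $x\in E$ and all $z$. Remove a null set so that $E$ carries none of the singular part of $\nu_\Lambda$. Then

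$$
F_*=\iint_{x\in E}w(x)\varphi(z-x)\,d\Lambda\le\iint_{x\in E}\rho(z)\,d\Lambda\le\int\rho\le F_* .
$$

Equality holds throughout. Since $\rho>0$, the plan has full Lebesgue marginal and is concentrated on $x\in E$. Also $l_x(z)=u(z)$ for $\Lambda$-almost every $(z,x)$. As $l_x\le u$, this means $x\in\partial u(z)$. So $\Lambda$ is the plan of $\nabla u$.

Strict convexity of $s^{-\alpha}$ makes $f$ unique $P$-almost everywhere. This determines $w$, then $u$, then $\Lambda$. ∎

*Interpretation.* Ordinary training gives the posterior mean under the data prior. Unlimited exploration gives the posterior mode under the prior $w$, which favours outputs that are hard to reach.

**Theorem 2 (Noise search converges to optimal transport).** Let $P$ be regular, and let $\pi_K$ be any denoisers with $R_K(\pi_K)\le(1+o(1))R_K^*$.

1. The optimal risk obeys $\boxed{K^{2/m}R_K^*\to c_mF_*}$.
2. The denoisers $\pi_K$ converge in measure to $\nabla u$.
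3. The laws of the selected pairs $(Z_I,Y)$ are tight. Every weak limit is concentrated on $\{y\in\partial u(z)\}$, and is therefore an optimal transport plan between its marginals. If $m=d$, the laws converge to that of $(\nabla u^*(Y),Y)$, where $u^*$ is the Legendre transform.

*Proof.* Vague compactness and Propositions 1 and 2 give the first claim. They also show that every limit point of the plans $\Lambda_K$ minimises $F$. So $\Lambda_K$ converges vaguely to the plan $\Lambda$ of $\nabla u$. The first marginals agree, so the restrictions to $|z|\le n$ converge weakly. A subgradient selection of $u$ is continuous almost everywhere. Testing against $\min(|x-\nabla u(z)|,1)$ proves the second claim.

For the third, fix $r>0$ and a compact $S\subseteq\mathcal M$ on which $p$ is bounded. Split according to whether $Y\in S$ and whether $L_I\le r^2K^{-\alpha}$. Markov's inequality and a union bound over candidates give, for large $K$ and every Borel set $B$,

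$$
\mathbb P\big((Z_I,\widehat Y_I)\in B\big)\le P(S^c)+\frac{K^\alpha R_K(\pi_K)}{r^2}+C_{S,r}\int_B\max_{y\in S}\varphi(z-y)\,d\Lambda_K .
$$

Here I used $K\,P(S\cap B(x,rK^{-1/m}))\le C_{S,r}$. The first two terms can be made arbitrarily small. Taking $B=\{|z|>n\}$ proves tightness.

If $B$ is compact and misses the closed graph of $\partial u$, then $\Lambda_K(B)\to0$, so the probability tends to zero. Since $\widehat Y_I-Y\to0$ in mean square, every weak limit lies on that graph. When $m=d$, the convex function $u^*$ is differentiable at $P$-almost every point of its domain, which identifies the limit. ∎

*Interpretation.* The training rule solves no assignment problem and never measures the distance between a corruption and its target. The quadratic transport cost enters through the exponent of the Gaussian density. The rule does not constrain the law of the winning corruptions, however. Section 6 shows the consequence.

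**Corollary 2 (An implicit heat step).** Suppose also that $P$ has bounded support. Put $\mu=f^{-\alpha}P/F_*$ and $\bar\rho=\rho/F_*$. Then $\nabla u$ transports $\bar\rho$ to $\mu$. Among densities $h$ with finite second moment, $\bar\rho$ uniquely minimises

$$
\int h\log h+\frac{W_2^2(h,\mu)}{2\sigma^2}.
$$

*Proof.* The optimal plan satisfies $\rho(z)=w(x)\varphi(z-x)$. So the image of $\rho$ under $\nabla u$ is $wf\,\mathrm{vol}=F_*\mu$.

Any coupling $(Z',X)$ of $h$ and $\mu$ satisfies

$$
-\log\varphi(Z'-X)\ge\log w(X)-\log\rho(Z'),
$$

with equality when $Z'\sim\bar\rho$ and $X=\nabla u(Z')$. Bounded support makes $u$ Lipschitz, so $\bar\rho$ has Gaussian tails and all three terms are integrable. Take expectations and add $\int h\log h$. The displayed functional is at least a constant plus $\mathrm{KL}(h\|\bar\rho)$, with equality at $h=\bar\rho$. ∎

*Interpretation.* This is the Jordan–Kinderlehrer–Otto step for the heat equation [16], started from a reweighted data law. The density $\bar\rho$ takes as much entropy as the transport cost allows, and the denoiser undoes the step.

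**Corollary 3 (High noise).** Under the same assumptions, write $D_\sigma$ for the limit in Theorem 2. Let $q_*$ be the probability density proportional to $p^{m/(m+2)}$, and let $\varepsilon\sim N(0,I)$. As $\sigma\to\infty$, $D_\sigma(\sigma\varepsilon)$ converges in probability to the image of $\varepsilon$ under the optimal transport map from $N(0,I)$ to $q_*$.

*Proof.* The measure $f_\sigma\mathrm{vol}$ is the image under $D_\sigma$ of $\varphi(z-D_\sigma(z))\,dz$. The maps $D_\sigma$ are uniformly bounded, so this measure differs from the law of $D_\sigma(\sigma\varepsilon)$ by $o(1)$ in total variation. In particular $\int f_\sigma\to1$.

Write $p=\lambda q_*^{1+\alpha}$. Ignoring the input and sampling $q_*$ gives $F=\lambda$. By optimality,

$$
\int\big[pf_\sigma^{-\alpha}+\alpha\lambda f_\sigma-(1+\alpha)\lambda q_*\big]\,d\mathrm{vol}\le o(1).
$$

The integrand is nonnegative, convex in $f_\sigma$, and zero only at $q_*$. Every sequence therefore has a subsequence along which $f_\sigma\to q_*$ almost everywhere. Scheffé's lemma gives convergence in $L^1$.

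The map $D_\sigma(\sigma\,\cdot)$ is the gradient of a convex function, so it is optimal for its own image law. For a fixed Gaussian source and uniformly bounded targets, weak convergence of the targets implies convergence in probability of the optimal maps [24, Corollary 5.23]. ∎

## 5 Small $K$ in high dimension

Practical budgets are far too small to cover an image manifold. In high dimension a different feature helps. The losses of competing corruptions are far apart, so a modest change to the denoiser rarely changes the winner.

**Definition 4 (Winner reweighting).** Let $D_1(z)=\mathbb E[Y\mid Z=z]$ be the ordinary denoiser. Run noise search with $D_1$, and put

$$
W=K\,\mathbb P(I=1\mid Y,Z),\qquad\overline W(z)=\mathbb E[W\mid Z=z],\qquad D^\sharp(z)=\frac{\mathbb E[WY\mid Z=z]}{\overline W(z)}.
$$

Set $D^\sharp=D_1$ where $\overline W=0$. Measure the concentration of the losses of $D_1$ by

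$$
\eta(y)=\sup_s\mathbb P\big(L\in[s,s+\sigma^2]\mid Y=y\big),\qquad\eta=\mathbb E\,\eta(Y).
$$

*Interpretation.* The map $D^\sharp$ regresses the target on the corruption that wins under ordinary training. The weight $\overline W$ is the density of that winner relative to an ordinary corruption.

**Theorem 3 (One reweighting suffices).** Let $P$ be log-concave and $K\ge2$. Put $\mathcal E=CK^2\sigma^2\eta\log^2(e/\eta)$, where $C$ is a universal constant. Every denoiser $\pi$ satisfies

$$
\boxed{\ \mathbb E\Big[\overline W(Z)\min\big(|\widehat Y-D^\sharp(Z)|^2,\sigma^2\big)\Big]\le R_K(\pi)-R_K(D^\sharp)+\mathcal E,\ }
$$

where $\widehat Y\sim\pi(Z,\cdot)$. Moreover,

$$
R_K(D_1)\le R_K^*+2\sigma^2\log K+\mathcal E .
$$

If $P$ is the $d$-fold product of a fixed nondegenerate log-concave law on $\mathbb R$, then $\eta=O(d^{-1/2})$ at each fixed $\sigma$.

*Proof.* Rescale so that $\sigma=1$. Put $\xi=Y-D_1(Z)$ and $\delta^\sharp=D^\sharp(Z)-D_1(Z)$. The posterior given $Z$ is 1-strongly log-concave. It therefore satisfies the Gaussian bound [18]

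$$
\mathbb E\big[e^{\langle v,\xi\rangle}\mid Z\big]\le e^{|v|^2/2}\qquad(v\in\mathbb R^d). \tag{6}
$$

Put $J=\mathbb E[\overline W|\delta^\sharp|^2]$. The entropy inequality applied to (6) with $v=\delta^\sharp$ gives $\overline W|\delta^\sharp|^2\le2\,\mathbb E[W\log(W/\overline W)\mid Z]$. Since $W\le K$ and $\mathbb EW=1$, it follows that $J\le2\log K$. Scoring $D^\sharp$ on the corruption that wins under $D_1$ gives

$$
R_K(D^\sharp)\le R_K(D_1)-J. \tag{7}
$$

For the lower bound, put $\delta=\widehat Y-D_1(Z)$. Given $Z$, it is independent of $Y$. The loss changes from $L=|\xi|^2$ to $L+H$, where

$$
H=|\delta|^2-2|\delta|U,\qquad U=\langle\xi,\delta/|\delta|\rangle .
$$

Take $U=0$ if $\delta=0$. Set $B=32\log(e/\eta)$ and $H'=\min(H,B)$.

Use Lemma 1 at $D_1$. The function $G_Y$ is nondecreasing, with slope $\mathbb P(M>s\mid Y)$. Given $Y$, the variable $M$ lies in any closed interval of length $l$ with probability at most $K(l+1)\eta(Y)$. Hence

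$$
K\big(G_Y(L+H)-G_Y(L)\big)\ge WH'-K^2\eta(Y)\,|H'|\,(|H'|+1). \tag{8}
$$

Since $H\ge-U^2$, we have $|H'|\le B+U^2$. By (6), conditionally on $(Z,\delta)$, the expectation of $U^4\mathbf 1_{U^2>B/16}$ is $O(B^2e^{-B/32})=O(B^2\eta)$. So the last term of (8) has expectation $O(K^2B^2\eta)$.

There are two cases for the first term.

- Suppose $|\delta|^2\le B/2$. On the event $U^2\le B/16$ we have $H'=H$. Off that event, both are $O(U^2)$. Up to an error $O(KB^2\eta)$, the conditional mean of $WH'$ is therefore $\mathbb E[WH\mid Z,\delta]=\overline W\big(|\delta-\delta^\sharp|^2-|\delta^\sharp|^2\big)$.
- Suppose $|\delta|^2>B/2$. On the event $U^2\le B/16$ we have $H'\ge B/8\ge1$. Up to the same error, the conditional mean of $WH'$ is at least $\overline W$.

Combining the cases gives

$$
R_K(\pi)\ge R_K(D_1)+\mathbb E\big[\overline W\min(|\delta-\delta^\sharp|^2,1)\big]-J-\mathcal E .
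$$

With (7) this proves the first claim. With $J\le2\log K$ it proves the second.

For product data, $D_1$ applies the same strictly increasing function to each coordinate. Given $Y$, the loss is a sum of $d$ independent terms $U_j$ with continuous laws. Write $Q(U;l)=\sup_s\mathbb P(U\in[s,s+l])$. The Kolmogorov–Rogozin inequality [21] states that, for independent terms and $0<l\le1$,

$$
Q\Big(\sum_jU_j;1\Big)\le\frac{C}{l\,\big(\sum_j(1-Q(U_j;l))\big)^{1/2}} .
$$

Choose $l$ so that $Q(U_j;l)\le1/2$ with probability at least $1/2$ over the $j$th coordinate of $Y$. At least $d/4$ coordinates have this property, except with exponentially small probability. Thus $\eta=O(d^{-1/2})$. ∎

*Interpretation.* When $\eta$ is small, $D^\sharp$ is nearly optimal among all denoisers, and every near-optimal denoiser is close to it. The ordinary denoiser already comes within about $2\sigma^2\log K$ of the best explorative loss, whatever the dimension. The next section shows that this small difference still changes what the model generates.

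## 6 The deployed law

I now take $P=N(0,I_d)$. For this law the following sampler is exact at $K=1$, so any error is due to exploration.

**Definition 5 (Sampler).** Fix noise levels $0=\sigma_0<\sigma_1<\dots<\sigma_n$. Put $a_j=1/(1+\sigma_j^2)$ and $\beta_j=1-a_j/a_{j-1}$. Draw $X_n\sim N(0,I)$. For $j=n,\dots,1$, let $\widehat Y_j$ be the output of the level-$j$ denoiser on $X_j/\sqrt{a_j}$, and set

$$
X_{j-1}=\sqrt{1-\beta_j}\,X_j+\frac{\beta_j\sqrt{a_{j-1}}}{1-a_j}\big(\widehat Y_j-\sqrt{a_j}\,X_j\big)+\sqrt{\beta_j}\,\varepsilon_j, \tag{9}
$$

with independent $\varepsilon_j\sim N(0,I)$. Call $j$ a *middle level* if $1/4\le a_j\le3/4$. The schedule is *admissible* if the weights $a_{j-1}-a_j$ of the middle levels sum to at least $1/4$.

*Interpretation.* This is the ancestral sampler of Ho, Jain and Abbeel [15] with variances $\beta_j$, keeping the noise in the last step. For the ordinary denoiser the middle term vanishes and $X_0\sim P$. Every sufficiently fine schedule that starts at high noise is admissible.

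**Theorem 4 (Every $K\ge2$ biases the sampler).** There are constants $\theta_K>0$ for $K\ge2$, with $\theta_K\to1$, for which the following holds. Fix $K$ and an admissible schedule. At each level, use any denoiser whose risk is at most $R_K^*+o(1)$ as $d\to\infty$. Then

$$
\boxed{\ \liminf_{d\to\infty}\mathrm{TV}\big(\mathrm{Law}(X_0),P\big)\ge\theta_K .\ }
$$

*Proof.* Write $A(x)=(|x|^2-d)/\sqrt{2d}$. Under $P$ this statistic tends in law to $N(0,1)$. I compute its limit under the sampler.

*Step 1. The denoiser.* Fix a level. Put $a=1/(1+\sigma^2)$ and $b=1-a$. Then $D_1(z)=az$, and $\xi=Y-aZ\sim N(0,bI)$ is independent of $Z$. Given $Y$, we have $\xi\sim N(bY,abI)$. So $L=|\xi|^2$ has conditional mean $b^2|Y|^2+abd$. When $|Y|^2/d\to1$, it is asymptotically normal with variance $2d\,ab^2(1+b)$. Expanding $|Y|^2$ gives

$$
L-b^2|Y|^2-abd=(1-b^2)(|\xi|^2-bd)-2ab^2\langle Z,\xi\rangle-ab^2(a|Z|^2-d).
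$$

Condition on $Z=z$, along any sequence with $A(\sqrt a\,z)\to s$. The variables $\langle z,\xi\rangle/(|z|\sqrt b)$ and $A(\xi/\sqrt b)$ tend jointly to independent standard normals $N_1$ and $N_2$. The standardised loss therefore tends to

$$
\zeta=\sqrt{1-b^2}\,N_2-\sqrt{\frac{2b^3}{1+b}}\,N_1-\kappa s,\qquad\kappa=b\sqrt{\frac a{1+b}} .
$$

Thus $\zeta\sim N(-\kappa s,1-\kappa^2)$. Let $\Phi$ be the normal distribution function. The bounded weight $W$ tends in law, jointly with these variables, to $K\Phi(-\zeta)^{K-1}$. Define

$$
\Omega(s)=\mathbb E\big[K\Phi(-\zeta)^{K-1}\big],\qquad\psi_a(s)=\Omega'(s)/\Omega(s).
$$

Then $\overline W(z)\to\Omega(s)>0$. The function $\psi_a(s)$ is continuous in $(a,s)$, and it is strictly positive because $K\ge2$.

By symmetry, $\mathbb E[W\xi\mid Z=z]$ is parallel to $z$. Gaussian integration by parts shows that its component along $z$ tends to

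$$
\sqrt b\;\mathbb E\big[N_1K\Phi(-\zeta)^{K-1}\big]=b\sqrt{2/a}\;\Omega'(s).
$$

Theorem 3 now shows that, for $Z\sim N(0,I/a)$, every denoiser in the statement satisfies

$$
\widehat Y-aZ=b\sqrt{2/a}\;\psi_a\big(A(\sqrt a\,Z)\big)\frac Z{|Z|}+o_P(1), \tag{10}
$$

where the error is measured in Euclidean norm.

*Step 2. The sampler.* I claim that the law of each $X_j$ is contiguous to $N(0,I)$. This means that events of vanishing Gaussian probability also have vanishing probability under $X_j$. The claim holds for $j=n$.

If it holds for $j$, then (10) applies at that step, and the middle term of (9) has norm $O_P(1)$. That term is independent of $\varepsilon_j$. A Gaussian shift of bounded norm has a likelihood ratio with bounded second moment. So $X_{j-1}$ is contiguous to $\sqrt{1-\beta_j}\,X_j+\sqrt{\beta_j}\,\varepsilon_j$, which is contiguous to $N(0,I)$. This proves the claim.

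Insert (10) into (9) and expand the squared norm. The variables $A(X_j)$ converge jointly in law to the scalar chain with $A_n\sim N(0,1)$ and

$$
A_{j-1}=(1-\beta_j)A_j+2\beta_j\psi_{a_j}(A_j)+\sqrt{1-(1-\beta_j)^2}\;g_j,
$$

where the $g_j$ are independent standard normals. Define $\theta_K$ as the infimum, over admissible schedules, of $\mathrm{TV}(\mathrm{Law}(A_0),N(0,1))$. Total variation decreases under measurable maps and is lower semicontinuous under weak convergence. This gives the boxed inequality.

*Step 3. The size of the bias.* Write $A_j=A_j^0+S_j$, where $A^0$ is the chain with the same start and noise but no $\psi$ term. Each $A^0_j$ is standard normal, each $S_j$ is nonnegative, and

$$
S_0=2\sum_{i=1}^n(a_{i-1}-a_i)\,\psi_{a_i}(A_i)\ge a_jS_j\quad\text{for every }j.
$$

Let $h_K(r)>0$ be the minimum of $\psi_a(s)$ over $1/4\le a\le3/4$ and $|s|\le2r$. By Markov's inequality, with probability at least $1-2/r^2$, middle levels of total weight at least $1/8$ have $|A_j^0|\le r$. If also $S_0\le r/4$, these levels have $|A_j|\le2r$, and so $S_0\ge h_K(r)/4$. Hence, for every admissible schedule,

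$$
\mathbb P\Big(S_0\ge\tfrac14\min\big(r,h_K(r)\big)\Big)\ge1-2/r^2 . \tag{11}
$$

Take $r=3$ and intersect with $|A_0^0|\le3$. This bounds $\mathbb E\Phi(A_0)-\mathbb E\Phi(A_0^0)$ below by a positive number depending only on $K$. Thus $\theta_K>0$.

Finally, differentiating the density of $\zeta$ gives

$$
\psi_a(s)=-\frac{\kappa}{1-\kappa^2}\big(\widetilde{\mathbb E}\zeta+\kappa s\big),
$$

where $\widetilde{\mathbb E}$ reweights by $\Phi(-\zeta)^{K-1}$. For any $t$, the reweighted mass and absolute first moment on $\zeta>t$ are at most $C_t\big(\Phi(-t)/\Phi(1-t)\big)^{K-1}$, uniformly on the parameter range defining $h_K(r)$. So $\widetilde{\mathbb E}\zeta\to-\infty$ and $h_K(r)\to\infty$ as $K\to\infty$. By (11), $A_0\to+\infty$ in probability, uniformly over admissible schedules. Hence $\theta_K\to1$. ∎

*Interpretation.* The statistic $A$ is the standardised surprisal of a sample under the data law. Every step pushes it upward, so the model generates less likely outputs than the data contain. Two candidates are enough to cause this, and refining the schedule does not remove it.

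**Theorem 5 (The bias at large $K$).** Fix $d$ and put $\alpha=2/d$. The limiting denoiser of Theorem 2 is

$$
D_\sigma(z)=\frac z{1+\tau},\qquad\text{where }\tau>0\text{ solves }\ \tau+(1+\alpha)\tau^2=\sigma^2 .
$$

1. Fix any schedule and use denoisers with risk $(1+o(1))R_K^*$. As $K\to\infty$, the output of (9) converges in total variation to $N(0,VI)$ for some $V>1$.
2. Run the probability flow $dz/d\sigma=(z-D_\sigma(z))/\sigma$ from $N(0,\sigma^2I)$ down to zero noise. As the starting level tends to infinity, the output tends to $N(0,VI)$ with

$$
\boxed{\ V=\Big(1+\frac2d\Big)^{1+d/2}>e .\ }
$$

*Proof.* The stated map has access density $f(y)=(1+\tau)^d\varphi(\tau y)$. Its value of $F$ is finite because $\alpha\tau^2<\sigma^2$. The equation for $\tau$ gives

$$
w(y)=p(y)f(y)^{-1-\alpha}\propto\exp\big(-\tau|y|^2/(2\sigma^2)\big).
$$

So $x=z/(1+\tau)$ maximises $w(x)\varphi(z-x)$. Every other access density $f'$ therefore has $\int wf'\le\int wf$. By convexity,

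$$
\int f'^{-\alpha}\,dP\ge\int f^{-\alpha}\,dP+\alpha\int w\,(f-f')\ge\int f^{-\alpha}\,dP .
$$

This identifies the unique minimiser.

Since $\tau<\sigma^2$, we have $1/(1+\tau)>1/(1+\sigma^2)$. With the limiting denoisers, (9) is thus linear, and each coefficient of $X_j$ exceeds $\sqrt{1-\beta_j}$. Its output is Gaussian with $V>1$. The total variation distance between the finite-$K$ chain and this chain is at most

$$
\sum_j\mathbb E\min\Big(1,\,C_j\big|\widehat Y_j-D_{\sigma_j}(X_j/\sqrt{a_j})\big|\Big),
$$

with $X_j$ drawn from the limiting chain. This tends to zero by Theorem 2.

Along the flow, $d\log|z|=\frac{\tau}{1+\tau}\,d\log\sigma$. Hence

$$
\frac{d\log|z|^2}{d\tau}=\frac{1+2(1+\alpha)\tau}{(1+\tau)\,(1+(1+\alpha)\tau)},\qquad\frac{|z(\sigma)|^2}{|z(0)|^2}=\frac{(1+\tau)^{2+1/\alpha}}{(1+(1+\alpha)\tau)^{1/\alpha}} .
$$

The last ratio is asymptotic to $\tau^2(1+\alpha)^{-1/\alpha}$. The starting variance is asymptotic to $(1+\alpha)\tau^2$. Their quotient gives $V=(1+\alpha)^{1+1/\alpha}$. ∎

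*Interpretation.* The training loss tends to zero at every noise level, yet the flow of the limiting denoisers inflates the variance. In two dimensions the factor is four. Each level learns an exact transport for its own winning corruptions, but the sampler does not carry the winners of one level to those of the next.

## 7 Related work

The problem comes from Gladstone, Ji and Du [10] and Bennett [1]. Identity (1) is Bennett's. Multiple Choice Learning [14], Min-of-N [8] and IMLE [17] are earlier objectives that train on the best candidate. Ray and Jug [20] combine best-of-$K$ coupling selection with a learned noise law.

When candidates ignore the target, the problem is random quantisation. The constant $c_m$ and the exponent $m/(m+2)$ belong to that theory [4, 11, 25], and Thiede and Brahma [22] studied the resulting density distortion in trajectory prediction. That objective depends only on the output law, so it cannot prefer one map from noise to outputs over another. The dependence on the target is what selects a unique map here.

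Several proof ideas have earlier forms. Section 4 follows the pattern of Γ-convergence proofs for optimal location [2]. The comparison (2) adapts the point-insertion argument used in quantisation [12]. The first-order condition in Proposition 3 resembles Eisenberg–Gale market equilibrium [7], and Corollary 2 is a relative of the moment measure equation [5]. The ordinary denoiser is already known to be a proximal map [13], although its training pairs do not lie on its graph.

Transport couplings for flow matching have been computed on minibatches [19, 23] and by semidiscrete solvers [9]. Those methods impose the transport cost of Brenier's problem [3] and preserve the noise law. Theorem 2 shows that noise search finds a transport without being given that cost, and Section 6 shows that it has a bias of its own.

## 8 Limitations

The theorems concern population optima over unrestricted denoisers, with squared loss, Gaussian corruption and a noise level shared by all candidates. They do not describe gradient descent or finite networks, and they do not contradict the gains reported in [10].

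Theorem 1 is informative only when $K$ exceeds a covering number. Theorem 2 fixes the dimension and gives no convergence rate. Theorem 3 needs log-concavity and a small error term $\mathcal E$. I have not identified the optimum between these regimes.

The deployed law is computed only for standard Gaussian data. That suffices to refute consistency, but it does not give the direction of the bias for other laws. The flow constant in Theorem 5 takes $K\to\infty$ before solving the differential equation.

Access density is not Bennett's freedom, which counts the completions of a policy. All the deployed laws in Section 6 have full support, so a count based on support cannot distinguish them.

## 9 Conclusion

At small $K$ in high dimension, for the log-concave laws of Theorem 3, noise search reweights the ordinary denoiser toward winning corruptions. At large $K$, for every regular law, it selects optimal transport couplings and learns a unique convex gradient, with an exact $K^{-2/m}$ risk law.

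More data and more parameters help a model approach the optimum of its objective. Noise search changes that optimum. On Gaussian data the ordinary optimum generates the correct law, and in both regimes studied here the explorative optimum does not.
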